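# Tight Bounds on the Number of Inexact Range Evaluations for Blind Extraction of Equal-Range Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum-range criterion has no spurious optimum when the range is known exactly. This paper determines how much estimation error it tolerates. We consider $K$ whitened mixtures of sources with a common known range. Algorithms may only evaluate an estimate of the output range, and the worst estimate of a given accuracy is assumed. The goal is weak: an output whose correlation with some source is at least $K^{-1/4}$. For arbitrary estimates with a small enough relative error $\epsilon$, the number of evaluations needed is $\exp(\Theta(\epsilon^2K))$, up to a factor polynomial in $K$. For convex estimates that underestimate the range by a factor of at most $D=O(K^{1/24})$, with a small enough implied constant, it is $\exp(\pi D^2/4)$, again up to a polynomial factor. Polynomially many evaluations therefore suffice exactly when $\epsilon=O(\sqrt{(\log K)/K})$ in the first case and $D=O(\sqrt{\log K})$ in the second. The lower bounds hold for all adaptive randomized algorithms. The upper bounds count evaluations, not running time.**

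***Index Terms*—Blind source separation, bounded sources, convexity, lower bounds, oracle complexity, range estimation.**

## I. Introduction

Independent component analysis (ICA) recovers unknown sources from linear mixtures by optimizing a contrast function [2]. Since the optimization is usually local, contrasts without spurious optima are of special value. Kurtosis is the classical example [3]. For bounded sources, the output range is another natural criterion [4], [5]. Vrins, Lee, and Verleysen [1] proved that it is *discriminant*: under the whitening constraint, each of its local minima extracts a source.

That theorem concerns the exact range. In [1], the range is replaced by an average of quasi-ranges, which is optimized by a procedure that uses only contrast values. The guarantee is expected to carry over when the estimate is good enough, but the required accuracy is not quantified. Absence of spurious optima is fragile under sampling in other nonsmooth problems [8]. We therefore ask a question that does not depend on the optimizer: how inaccurate may the estimate be before *no* algorithm can use it?

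The answer depends on whether the estimate is a convex function of the separating vector, as the averaged quasi-range is. We take $K$ sources of equal range and the worst case over estimates. Without convexity, the relative error must decrease like $\sqrt{(\log K)/K}$ if polynomially many evaluations are to suffice. With convexity, the estimate may be wrong by a factor that *grows* like $\sqrt{\log K}$, and polynomially many evaluations still yield an output whose range is polylogarithmic in $K$. Neither order can be improved. In the convex case, we obtain the exact constant in the exponent of the cost.

Section II sets up the model, and Section III reviews related work. Convex estimates are treated in Section IV and arbitrary ones in Section V. Section VI discusses the scope of the results. The proofs are given in Appendices I–V.

## II. Mixture Model and Estimated Contrast

### A. Range Criterion

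Let $\mathbf X=\mathbf A\mathbf S$ be exactly whitened mixtures of $K\ge2$ independent bounded sources. The matrix $\mathbf A$ belongs to the orthogonal group $\mathcal O(K)$ and has columns $\mathbf a_1,\dots,\mathbf a_K$. We assume that the sources have a common known range, taken as the unit of length. By [1, eq. (5)], the output $\mathbf b^T\mathbf X$ has range

$$R_{\mathbf A}(\mathbf b)=\|\mathbf A^T\mathbf b\|_1 .$$

This is the support function of the cube $\mathcal Q_{\mathbf A}=\{\mathbf z:\|\mathbf A^T\mathbf z\|_\infty\le1\}$. On the unit sphere it lies between $1$ and $\sqrt K$, and it equals $1$ only at the points $\pm\mathbf a_i$.

For a unit vector $\mathbf b$, the largest absolute correlation between the output and a source is

$$\theta(\mathbf b)=\|\mathbf A^T\mathbf b\|_\infty\ \ge\ 1/R_{\mathbf A}(\mathbf b). \tag{1}$$

A random guess achieves $\theta$ of order $\sqrt{(\log K)/K}$.

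We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf g$ for a standard Gaussian vector in $\mathbb R^K$, and $\mu=\sqrt{2/\pi}$. The letters $c$ and $C$ denote positive absolute constants.

### B. Two Classes of Estimates

An estimate is a fixed function $\hat R:\mathbb R^K\to\mathbb R$, so repeating an evaluation does not reduce the error.

- It is an *$\epsilon$-estimate* if $(1-\epsilon)R_{\mathbf A}\le\hat R\le(1+\epsilon)R_{\mathbf A}$.
- It is a *convex $D$-estimate* if it is a norm and $R_{\mathbf A}/D\le\hat R\le R_{\mathbf A}$.

The second class arises in several ways. The averaged quasi-range $\langle R_m^\star\rangle$ of [1] is the mean of the $m$ largest output samples minus the mean of the $m$ smallest. It is a seminorm in $\mathbf b$, bounded by the true range. Unless it is degenerate, it is a convex $D$-estimate for some data-dependent $D$. A single quasi-range $R_m^\star$ with $m\ge2$ is in general not convex.

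The exact output range for dependent sources is also of this type when the convex hull of their support contains a copy of the source box shrunk by the factor $D$. Finally, suppose that independent noise with range at most $\nu$ in every unit direction is added. The noisy range divided by $1+\nu$ is then a convex $(1+\nu)$-estimate.

### C. Cost of Extraction

An *algorithm* knows $K$ and the value of $\epsilon$ or $D$. It evaluates $\hat R$ exactly at points of its choice, adaptively and possibly at random, and returns a unit vector $\mathbf b$. Its cost is the number of evaluations, and no other computation is charged. The Jacobi-like procedure of [1, Fig. 5] accesses the whitened data in this way.

Let $T_{\rm cvx}(K,D)$ be the least cost at which an algorithm achieves $\theta(\mathbf b)\ge K^{-1/4}$ with probability at least $2/3$, for every $\mathbf A$ and every convex $D$-estimate. Define $T_{\rm any}(K,\epsilon)$ in the same way for $\epsilon$-estimates.

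## III. Relationship to Other Approaches

### A. Bounded Component Analysis

Bounded component analysis [6], [7] replaces independence by the assumption that the convex hull of the source support is a Cartesian product. This is the case $D=1$. Moment methods learn a parallelepiped from uniform samples [9], and so use distributional information that a range estimate need not provide.

### B. Optimization From Inexact Values

Error thresholds are known for convex objectives [10], [11]. They are also known for finding approximate local minima of smooth nonconvex objectives [12]. The range on the sphere is neither convex nor smooth.

Our lower bounds use the same device as these works and [13]: by concentration of measure, the oracle can be made to agree with an uninformative function at all the points that an algorithm visits. The main work here is to show that nothing hides the sources substantially better.

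### C. Width of a Convex Body

Minimizing a norm on the sphere amounts to computing the width of a symmetric convex body. For general bodies, polynomially many oracle calls give an approximation ratio of order $\sqrt{K/\log K}$, and this is optimal even with randomization [13]. Theorem 2 lowers the ratio to $O(D^6)$ for bodies within a factor $D$ of an unknown rotated cube, at polynomial cost when $D=O(\sqrt{\log K})$.

An elementary benchmark is to maximize random linear forms over $\{\hat R\le1\}$, in the spirit of [13] and [14]. Let $0<\tau<1$. With probability $K^{-O(D^2/\tau^2)}$, the quantity $|\mathbf g^T\mathbf a_1|$ exceeds all other $|\mathbf g^T\mathbf a_j|$ by the factor $D/\tau$. The maximizer $\mathbf y$ then satisfies $|\mathbf y^T\mathbf a_1|\ge1-\tau$ and $R_{\mathbf A}(\mathbf y)\le D$. This yields a polynomial cost only for bounded $D$. We know of no earlier result that determines the dependence on $D$.

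## IV. Convex Estimates

### A. Lower Bound

*Theorem 1 (Hidden Sources):* Let $1\le D\le cK^{1/6}$. For each $\mathbf A$ there is a convex $D$-estimate whose minimum points on the unit sphere are exactly the $\pm\mathbf a_i$, with the following property. If $\mathbf A$ is uniformly distributed on $\mathcal O(K)$, every algorithm of cost $T$ satisfies

$$\Pr\big[\theta(\mathbf b)\ge 2D/\sqrt K\big]\le12K(T+1)\,e^{-\pi D^2/4}.$$

The estimate is the support function of

$$\mathcal P=\operatorname{conv}\Big(\tfrac1D\mathcal Q_{\mathbf A}\ \cup\ \big(\mathcal Q_{\mathbf A}\cap\{\|\mathbf z\|\le r\}\big)\Big),\qquad r=\frac{\mu\sqrt K}{D}\Big(1+\frac1{D^2}\Big). \tag{2}$$

This body is invariant under signed permutations of the source axes. The estimate is therefore the exact output range for a vector uniform on $\mathcal P/2$. The components of that vector are uncorrelated and have range one, but they do not reach the corners of their box when $D>1$. The proof is in Appendix I.

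### B. Matching Upper Bound

*Theorem 2 (Extraction From Any Convex Estimate):* For all $D\ge1$, there is an algorithm of cost at most $K^Ce^{\pi D^2/4}$ with the following property. For every $\mathbf A$ and every convex $D$-estimate, its output satisfies, with probability at least $0.9$,

$$R_{\mathbf A}(\mathbf b)\le160D^6,\qquad\text{and hence}\qquad\theta(\mathbf b)\ge\frac1{160D^6}.$$

*1) Methodology:* Every gradient of $\hat R$ lies in the unknown cube $\mathcal Q_{\mathbf A}$. We collect gradients at random points and discard the cubes that fail to contain them. Several unrelated cubes may survive, because intersections of cubes can be large [15].

However, the gradient at $\mathbf g$ is also correlated with $\mathbf g$. We show that this limits the number of unrelated survivors to about $e^{\pi D^2/4}$. One of their axes must be correlated with a source, and a convex program turns that axis into an output of small range. The elimination step is the usual consistency argument of learning theory [16]. The counting step resembles the Johnson bound in list decoding.

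*2) Detailed Results:* Set

$$t=\frac{D+1/D}{\mu},\qquad\Delta=\frac\mu D-\frac1t=\frac{\mu}{D^3+D},\qquad H=\sqrt{\frac\pi2}\,e^{t^2/2},$$

$$\sigma=\frac\Delta5,\qquad\delta=\frac{\Delta}{5H},\qquad\eta=\frac{\Delta}{5t^2},\qquad M_0=\frac{7H}{\Delta^2}.$$

Direct computation gives

$$t\ge2,\qquad H\le14\,e^{\pi D^2/4},\qquad\eta\ge\frac1{80D^5}. \tag{3}$$

Call $\mathbf U,\mathbf U'\in\mathcal O(K)$ *incoherent* if all entries of $\mathbf U^T\mathbf U'$ have magnitude at most $\eta$.

*Lemma 1 (Few Cubes Contain the Gradients):* Let $\mathbf z:\mathbb R^K\to\mathbb R^K$ be measurable, with $\|\mathbf z\|\le\sqrt K$ and $E[\mathbf z(\mathbf g)^T\mathbf g]\ge\mu K/D$. Let $\mathbf U_1,\dots,\mathbf U_M\in\mathcal O(K)$ be pairwise incoherent, and suppose that

$$\Pr\big[\|\mathbf U_p^T\mathbf z(\mathbf g)\|_\infty>1+\sigma\big]\le\delta\qquad(1\le p\le M). \tag{4}$$

Then $M\le M_0$.

The proof is in Appendix II.

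*3) Algorithm:* A *$\xi$-net* of $\mathcal O(K)$ is a subset that has a point within operator distance $\xi$ of every orthogonal matrix. For $\xi\le1$, a volume comparison gives one with at most $(3/\xi)^{K^2}$ elements. Let $\mathcal N$ be such a net with $\xi=\eta/(4\sqrt K)$, and put

$$n=\big\lceil\delta^{-1}\log(20|\mathcal N|)\big\rceil,\qquad\beta=\frac{\sigma}{80nK^2}.$$

1. Draw independent Gaussian vectors $\mathbf g_1,\dots,\mathbf g_n$. At each $\mathbf g_l$, compute the vector $\tilde{\mathbf z}_l$ of central difference quotients of $\hat R$ with step $\beta$.
2. Keep those $\mathbf U\in\mathcal N$ for which $\|\mathbf U^T\tilde{\mathbf z}_l\|_\infty\le1+\sigma/2$ for all $l$.
3. Choose a maximal pairwise incoherent family among them. If it is empty or has more than $M_0$ members, return any unit vector.
4. For each column $\mathbf u$ of each member, find $\mathbf y$ with $\hat R(\mathbf y)\le1$ that maximizes $\mathbf u^T\mathbf y$ to within $\eta/4$.
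5. Return the longest of these vectors $\mathbf y$, normalized.

Appendix III shows that this algorithm proves Theorem 2.

*Remark 1:* The bound on $R_{\mathbf A}(\mathbf b)$ must grow with $D$, whatever the cost. Suppose that $d=\lfloor D^2\rfloor$ divides $K$. Split $\mathbf A^T\mathbf b$ into blocks of length $d$, and let $\hat R$ be the sum of their Euclidean norms. This convex $D$-estimate is unchanged by rotations within the blocks. If these rotations are uniformly random, every algorithm has $E[R_{\mathbf A}(\mathbf b)]\ge\mu\sqrt d$, by (6) below.

## V. Arbitrary Estimates

### A. Lower Bound

*Theorem 3 (Small Errors Hide the Sources):* Let $0<\epsilon<1$ and $K\ge7$. For each $\mathbf A$ there is a continuous, even, positively homogeneous $\epsilon$-estimate whose minimum points on the unit sphere are exactly the $\pm\mathbf a_i$, with the following property. If $\mathbf A$ is uniformly distributed on $\mathcal O(K)$, every algorithm of cost $T$ satisfies, for all $x>0$,

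$$\Pr[\theta(\mathbf b)\ge x]\le2Te^{-c\epsilon^2K}+2Ke^{-Kx^2/2}.$$

Thus the global optima remain exactly the sources, yet they cannot be found cheaply. The proof is in Appendix I.

### B. Matching Upper Bound

*Theorem 4 (Separation From Any Accurate Estimate):* Let $0<\tau<1$ and $\epsilon+K^{-1/2}\le\tau/440$. For every $\mathbf A$ and every $\epsilon$-estimate, from

$$CK^2(\log K)\exp\big(C(1+\epsilon^2K)/\tau^2\big)$$

evaluations at independent Gaussian points, one can compute $\mathbf U\in\mathcal O(K)$ whose columns $\mathbf u_j$ satisfy, with probability at least $0.9$,

$$\frac1K\sum_{i,j}(\mathbf a_i^T\mathbf u_j)^4\ge1-\tau. \tag{5}$$

Inequality (5) implies that all but a fraction $\sqrt\tau$ of the outputs have squared correlation at least $1-\sqrt\tau$ with some source. The proof is in Appendix IV.

### C. The Two Thresholds

*Corollary 1:* Let $K\ge C$. For $1\le D\le cK^{1/24}$ and $0<\epsilon\le c$,

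$$\log\big(1+T_{\rm cvx}(K,D)\big)=\frac\pi4D^2+O(\log K),$$

$$c\,\epsilon^2K-C\ \le\ \log\big(1+T_{\rm any}(K,\epsilon)\big)\ \le\ C(\epsilon^2K+\log K).$$

Consequently, $T_{\rm cvx}$ is polynomially bounded in $K$ if and only if $D=O(\sqrt{\log K})$. Likewise, $T_{\rm any}$ is polynomially bounded if and only if $\epsilon=O(\sqrt{(\log K)/K})$.

The proof is in Appendix V.

## VI. Discussion

Averaging the quasi-ranges was proposed in [1] as a regularization. It also makes the estimate convex, and the results above show that convexity changes the worst-case tolerance enormously. At a small fixed relative error, arbitrary estimates require exponentially many evaluations, whereas convex ones require polynomially many.

The lower bounds concern the worst estimate of a given accuracy. They do not show that a particular estimator fails on independent samples, and they do not apply to methods that inspect the samples directly. They show that no guarantee based only on accuracy, or on accuracy and convexity, can go beyond the thresholds of Corollary 1.

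This matters at realistic sample sizes. With $N$ independent samples, Hoeffding's inequality bounds the observed range along $\sum_i\mathbf a_i/\sqrt K$ by $2\sqrt{\log N}$, with probability at least $1-2/N$. The true range in this direction is $\sqrt K$, so $D\ge\frac12\sqrt{K/\log N}$. The condition $D=O(\sqrt{\log K})$ therefore requires $\log N$ to be at least of order $K/\log K$. For smaller samples, an explanation of good performance in high dimension must use more than the accuracy and convexity of the estimate.

The lower bounds remain valid for any class of sources that includes the equal-range case. Theorem 2 also covers ranges in $[1/\Lambda,1]$, with $D$ replaced by $\Lambda D$.

Three questions remain open. Both upper bounds search an exponentially large net, and we do not know whether their costs can be matched in running time. The best power of $D$ in the guarantee of Theorem 2 lies between one and six. Finally, the constant in the exponent for arbitrary estimates is not determined.

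## VII. Conclusion

For whitened mixtures of equal-range sources, we have determined the worst-case number of range evaluations needed to obtain an output correlated with a source. Up to polynomial factors, and in the parameter ranges of Corollary 1, it is $\exp(\Theta(\epsilon^2K))$ for arbitrary estimates and $\exp(\pi D^2/4)$ for convex ones. These bounds mark how far the minimum-range approach can be extended from the exact range to an estimate of which only the accuracy, and possibly the convexity, is known.

## Appendix I
## Proof of Theorems 1 and 3

Let $\mathbf v$ be uniform on the unit sphere, and put $\bar\mu=E\|\mathbf v\|_1=\mu K/E\|\mathbf g\|$. Since $\sqrt{K-1}\le E\|\mathbf g\|\le\sqrt K$,

$$\mu\sqrt K\le\bar\mu\le\mu\sqrt K(1+1/K). \tag{6}$$

We use the bound on spherical caps [18] and the concentration of Lipschitz functions on the sphere [19, Th. 5.1.4]. For $x>0$, they give

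$$\Pr[\|\mathbf v\|_\infty\ge x]\le2Ke^{-Kx^2/2},\qquad\Pr\big[\,|\|\mathbf v\|_1-\bar\mu|\ge x\sqrt K\,\big]\le2e^{-cKx^2}. \tag{7}$$

For a fixed unit vector $\mathbf b$ and uniform $\mathbf A$, the vector $\mathbf A^T\mathbf b$ is distributed as $\mathbf v$.

Suppose that $f$ is a fixed function and that $\Pr[\hat R(\mathbf b)\ne f(\mathbf b)]\le p$ for each fixed $\mathbf b$. Fix the random choices of the algorithm and run it on $f$. Its $T$ evaluation points and its output do not depend on $\mathbf A$. Except with probability $Tp$, the estimate agrees with $f$ at all these points, and the run on $\hat R$ is then identical. Hence

$$\Pr[\theta(\mathbf b)\ge x]\le Tp+2Ke^{-Kx^2/2}. \tag{8}$$

*Proof of Theorem 1:* Let $\hat R$ be the support function of the body (2). It is a convex $D$-estimate because $\mathcal Q_{\mathbf A}/D\subset\mathcal P\subset\mathcal Q_{\mathbf A}$.

The bound on $D$ ensures $r>1$. For a unit vector $\mathbf b$, the point $\min(r,1/\theta(\mathbf b))\,\mathbf b$ lies in $\mathcal P$. Thus $\hat R(\mathbf b)>1$ unless $\mathbf b=\pm\mathbf a_i$, while $\hat R(\pm\mathbf a_i)=1$.

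If $\theta(\mathbf b)\le1/r$ and $R_{\mathbf A}(\mathbf b)\le Dr$, then $\hat R(\mathbf b)=r$. We have

$$\frac K{2r^2}=\frac{\pi D^2}{4(1+D^{-2})^2}\ge\frac{\pi D^2}4-\frac\pi2,$$

so the first condition fails with probability at most $10Ke^{-\pi D^2/4}$. By (6), $Dr-\bar\mu\ge\mu\sqrt K/(2D^2)$ when $K\ge2D^2$. The second condition thus fails with probability at most $2e^{-cK/D^4}$. This is at most $2e^{-\pi D^2/4}$ when $D^6/K$ is below a small constant.

Apply (8) with $f(\mathbf b)=r\|\mathbf b\|$, $p=12Ke^{-\pi D^2/4}$, and $x=2D/\sqrt K$. ∎

*Proof of Theorem 3:* Let $\hat R(\mathbf b)$ be the point of the interval $[(1-\epsilon)R_{\mathbf A}(\mathbf b),(1+\epsilon)R_{\mathbf A}(\mathbf b)]$ nearest to $\bar\mu\|\mathbf b\|$. This is a continuous, even, positively homogeneous $\epsilon$-estimate.

On the unit sphere, $\hat R\ge\min(\bar\mu,(1+\epsilon)R_{\mathbf A})$. Since $\bar\mu>2$ for $K\ge7$, its minimum is $1+\epsilon$, attained exactly at the $\pm\mathbf a_i$.

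Moreover, $\hat R(\mathbf b)=\bar\mu$ whenever $\|\mathbf b\|=1$ and $|R_{\mathbf A}(\mathbf b)-\bar\mu|\le\epsilon\bar\mu/2$. By (6) and (7), we may apply (8) with $f(\mathbf b)=\bar\mu\|\mathbf b\|$ and $p=2e^{-c\epsilon^2K}$. ∎

## Appendix II
## Proof of Lemma 1

We approximate $\mathbf g$ by an average of vectors, each of which has a small $\ell_1$ norm in one of the bases $\mathbf U_p$.

*Step 1: A threshold function.* Let $\gamma$ be the standard normal density, so that $H=1/(2\gamma(t))$. Define

$$\phi(x)=H\operatorname{sign}(x)\,\mathbf 1\{|x|>t\}.$$

For a standard normal variable $G$, the bound $\Pr[G>t]\le\gamma(t)/t$ gives

$$E[G\phi(G)]=1,\qquad E|\phi(G)|\le1/t,\qquad E[\phi(G)^2]\le H. \tag{9}$$

Let $k(\rho)=E[\phi(G)\phi(G')]$, where $(G,G')$ is a standard normal pair with correlation $\rho$ and density $\gamma_\rho$. The function $k$ is odd. Plackett's identity [20] states that

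$$\frac{\partial}{\partial\rho}\Pr[G>x,\,G'>y]=\gamma_\rho(x,y).$$

Since $\phi(x)=H(\mathbf 1\{x>t\}+\mathbf 1\{x>-t\}-1)$ almost everywhere, it follows that

$$\begin{aligned}k'(\rho)&=2H^2\big(\gamma_\rho(t,t)+\gamma_\rho(t,-t)\big)\\&=\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{t^2\rho^2}{1-\rho^2}\Big)\cosh\Big(\frac{t^2\rho}{1-\rho^2}\Big).\end{aligned}$$

The product of the first two factors is at most one, because $t\ge1$ and

$$(1-\rho^2)^{-1/2}\le\exp\Big(\frac{\rho^2}{2(1-\rho^2)}\Big).$$

If $|\rho|\le1/(2t^2)$, the argument of $\cosh$ has magnitude at most $\frac43t^2|\rho|\le1$. Using $\cosh x\le1+x^2$ on $[-1,1]$, we get $k'(\rho)\le1+2t^4\rho^2$. Integration gives

$$\rho\,k(\rho)\le\rho^2+t^4\rho^4\qquad\text{for }|\rho|\le1/(2t^2). \tag{10}$$

This interval contains $[-\eta,\eta]$.

*Step 2: The approximation.* Applying $\phi$ entrywise, define

$$\mathbf V_p=\mathbf U_p\,\phi(\mathbf U_p^T\mathbf g),\qquad\bar{\mathbf V}=\frac1M\sum_{p=1}^M\mathbf V_p.$$

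By (9), $E[\mathbf V_p^T\mathbf g]=K$ and $E\|\mathbf V_p-\mathbf g\|^2\le KH$.

For $p\ne q$, let $\rho_{ij}$ be the entries of $\mathbf U_p^T\mathbf U_q$. They satisfy $\sum_{i,j}\rho_{ij}^2=K$ and $|\rho_{ij}|\le\eta$. By (10),

$$E\big[(\mathbf V_p-\mathbf g)^T(\mathbf V_q-\mathbf g)\big]=\sum_{i,j}\rho_{ij}k(\rho_{ij})-K\le t^4\sum_{i,j}\rho_{ij}^4\le Kt^4\eta^2.$$

Therefore

$$E\|\bar{\mathbf V}-\mathbf g\|^2\le K\big(H/M+t^4\eta^2\big). \tag{11}$$

*Step 3: Comparison.* Write $\mathbf z=\mathbf z(\mathbf g)$. Outside the event in (4),

$$\mathbf z^T\mathbf V_p\le(1+\sigma)\|\phi(\mathbf U_p^T\mathbf g)\|_1.$$

On that event, $\mathbf z^T\mathbf V_p\le\|\mathbf z\|\,\|\mathbf V_p\|\le KH$. Hence, by (9),

$$E[\mathbf z^T\bar{\mathbf V}]\le K(1+\sigma)/t+KH\delta.$$

Now write $\mathbf g=\bar{\mathbf V}+(\mathbf g-\bar{\mathbf V})$, and bound the contribution of the second term by the Cauchy–Schwarz inequality and (11). We obtain

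$$\frac\mu D\le\frac{E[\mathbf z^T\mathbf g]}K\le\frac1t+\frac\sigma t+H\delta+t^2\eta+\sqrt{\frac HM}\le\frac1t+\frac{3\Delta}5+\sqrt{\frac HM}.$$

Since $\mu/D-1/t=\Delta$, this gives $\sqrt{H/M}\ge2\Delta/5$. Thus $M\le25H/(4\Delta^2)\le M_0$. ∎

## Appendix III
## Proof of Theorem 2

If $160D^6\ge\sqrt K$, any unit vector meets the guarantee. We assume the contrary, so that powers of $D$ can be absorbed into $K^C$.

*Gradients.* The norm $\hat R$ has a gradient $\mathbf z(\mathbf x)$ at almost every $\mathbf x$. It satisfies $\mathbf z(\mathbf x)^T\mathbf x=\hat R(\mathbf x)$, and $\mathbf z(\mathbf x)^T\mathbf y\le\hat R(\mathbf y)\le R_{\mathbf A}(\mathbf y)$ for all $\mathbf y$. Consequently,

$$\|\mathbf A^T\mathbf z\|_\infty\le1,\qquad\|\mathbf z\|\le\sqrt K,\qquad E[\mathbf z(\mathbf g)^T\mathbf g]\ge\frac{E[R_{\mathbf A}(\mathbf g)]}D=\frac{\mu K}D. \tag{12}$$

*Finite differences.* By convexity, a partial derivative lies between the backward and forward difference quotients. The error of the $i$th central quotient is thus at most

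$$\frac{\hat R(\mathbf g+\beta\mathbf e_i)+\hat R(\mathbf g-\beta\mathbf e_i)-2\hat R(\mathbf g)}{2\beta}.$$

After a shift of the Gaussian density, the expectation of this expression is

$$\frac1\beta E\big[\hat R(\mathbf g)\big(e^{-\beta^2/2}\cosh(\beta g_i)-1\big)\big]\le\frac K\beta\sqrt{\cosh(\beta^2)-1}\le K\beta.$$

Here we used the Cauchy–Schwarz inequality and $E[\hat R(\mathbf g)^2]\le K^2$. Summing over $i$ gives $E\|\tilde{\mathbf z}_l-\mathbf z(\mathbf g_l)\|\le K^2\beta$. By Markov's inequality and a union bound, with probability at least $0.95$,

$$\|\tilde{\mathbf z}_l-\mathbf z(\mathbf g_l)\|\le\sigma/4\qquad\text{for all }l. \tag{13}$$

*Elimination.* A fixed $\mathbf U\in\mathcal N$ that violates (4) satisfies $\|\mathbf U^T\mathbf z(\mathbf g_l)\|_\infty\le1+\sigma$ for all $l$ with probability at most $e^{-\delta n}$. With probability at least $0.95$, no such $\mathbf U$ does. We work on the intersection of this event with (13), which has probability at least $0.9$.

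Every matrix kept in step 2 then satisfies (4). By (12) and Lemma 1, the family chosen in step 3 has at most $M_0$ members.

Let $\mathbf U_*\in\mathcal N$ satisfy $\|\mathbf U_*-\mathbf A\|\le\xi$. Since $\xi\sqrt K=\eta/4\le\sigma/4$, relations (12) and (13) show that $\mathbf U_*$ is kept. By maximality, some member of the family, possibly $\mathbf U_*$ itself, is not incoherent with $\mathbf U_*$. One of its columns $\mathbf u$ therefore satisfies

$$\|\mathbf A^T\mathbf u\|_\infty\ge\eta-\xi\ge3\eta/4. \tag{14}$$

*Extraction.* The body $\mathcal B=\{\hat R\le1\}$ contains all the points $\pm\mathbf a_i$. For the column in (14), step 4 thus returns $\mathbf y$ with $\|\mathbf y\|\ge\mathbf u^T\mathbf y\ge\eta/2$. Every $\mathbf y\in\mathcal B$ has $R_{\mathbf A}(\mathbf y)\le D$. By (3), the output satisfies

$$R_{\mathbf A}(\mathbf b)\le2D/\eta\le160D^6.$$

*Cost.* Step 1 uses $2Kn\le K^CH$ evaluations. For step 4, note that $\mathcal B$ lies between the centered balls of radii $K^{-1/2}$ and $D$, and that one evaluation tests membership in $\mathcal B$.

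We use the following result [17, Sec. 4.3]. Over a convex body in $\mathbb R^K$ lying between centered balls of known radii $r_0<r_1$, a unit linear form can be maximized to any accuracy $\zeta$ by a deterministic algorithm. The number of membership tests is polynomial in $K$, $\log(r_1/r_0)$, and $\log(r_1/\zeta)$. A slightly infeasible solution is made feasible by scaling it toward the origin.

Step 4 solves at most $KM_0$ such problems, so it also costs at most $K^CH$. The bound on $H$ in (3) completes the proof. ∎

## Appendix IV
## Proof of Theorem 4

Put $\epsilon'=\epsilon+K^{-1/2}$, and define $s>0$ by $s^2=110\epsilon'/\tau$. By assumption, $s\le1/2$.

*Lemma 2:* If $\mathbf U\in\mathcal O(K)$ violates (5), then

$$\Pr\big[R_{\mathbf U}(\mathbf g)-R_{\mathbf A}(\mathbf g)>2\epsilon'\sqrt K\|\mathbf g\|\big]\ge\tfrac14e^{-Ks^4}.$$

*Proof:* By rotation invariance, take $\mathbf A=\mathbf I$. Write $\rho_{ij}$ for the entries of $\mathbf U$, and put $F=R_{\mathbf U}-R_{\mathbf I}$. We show that the event is typical for a slightly non-Gaussian vector, and then change measure.

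Let $\varsigma_1,\dots,\varsigma_K$ be independent uniform signs, independent of $\mathbf g$. Define

$$x_i=\sqrt{1+s\varsigma_i}\,g_i,\qquad W_j=\sum_i\rho_{ij}^2\varsigma_i.$$

Then $|W_j|\le1$, and

$$E[F(\mathbf x)\mid\varsigma]=\mu\sum_j\sqrt{1+sW_j}-\mu\sum_i\sqrt{1+s\varsigma_i}. \tag{15}$$

In the power series of $\sqrt{1+w}$, the coefficients of $w^2,w^4,\dots$ are all negative, and the first is $-1/8$. The odd moments of $W_j$ vanish, its even moments are at most one, and $E[W_j^2]=\sum_i\rho_{ij}^4$. Comparing the two sums in (15) term by term gives

$$E[F(\mathbf x)]\ge\frac{\mu s^2}8\sum_j\Big(1-\sum_i\rho_{ij}^4\Big)\ge\frac{\mu s^2\tau K}8>10\epsilon'K.$$

Given the signs, $F(\mathbf x)$ is a $\sqrt{6K}$-Lipschitz function of $\mathbf g$. Its conditional variance is at most $6K$, by the Gaussian Poincaré inequality. Flipping one sign changes (15) by at most $2$, since $\sum_j\rho_{ij}^2=1$. By the Efron–Stein inequality, (15) has variance at most $K$. Thus $\operatorname{Var}F(\mathbf x)\le7K$.

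Chebyshev's inequality and $\sqrt K\le\epsilon'K$ now give $F(\mathbf x)>4\epsilon'K$ with probability at least $3/4$. Since $E\|\mathbf x\|^2=K$, we also have $\|\mathbf x\|\le2\sqrt K$ with probability at least $3/4$. The event of the lemma therefore has probability at least $1/2$ under the law of $\mathbf x$.

Let $L$ be the density of this law with respect to that of $\mathbf g$. For the normal densities $f_1,f_2$ with mean zero and variances $1+s_1,1+s_2$, where $|s_1|,|s_2|<1$, one has $\int f_1f_2/\gamma=(1-s_1s_2)^{-1/2}$. Hence

$$E[L(\mathbf g)^2]=\Big(\frac{(1-s^2)^{-1/2}+(1+s^2)^{-1/2}}2\Big)^K\le(1+s^4)^K\le e^{Ks^4}.$$

By the Cauchy–Schwarz inequality, the Gaussian probability of the event is at least $1/(4E[L(\mathbf g)^2])$. ∎

To prove the theorem, take a $K^{-1/2}$-net $\mathcal N$ of $\mathcal O(K)$ with at most $(3\sqrt K)^{K^2}$ elements. Evaluate $\hat R$ at

$$n=\big\lceil4e^{Ks^4}\log(10|\mathcal N|)\big\rceil$$

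independent Gaussian points. Return any $\mathbf U\in\mathcal N$ such that

$$|R_{\mathbf U}(\mathbf g_l)-\hat R(\mathbf g_l)|\le\epsilon'\sqrt K\|\mathbf g_l\|\qquad\text{for all }l. \tag{16}$$

For all $\mathbf x$, we have

$$|\hat R(\mathbf x)-R_{\mathbf A}(\mathbf x)|\le\epsilon\sqrt K\|\mathbf x\|,\qquad|R_{\mathbf U}(\mathbf x)-R_{\mathbf A}(\mathbf x)|\le\sqrt K\|\mathbf U-\mathbf A\|\,\|\mathbf x\|.$$

The net point nearest to $\mathbf A$ thus satisfies (16). Any matrix satisfying (16) has $R_{\mathbf U}(\mathbf g_l)-R_{\mathbf A}(\mathbf g_l)\le2\epsilon'\sqrt K\|\mathbf g_l\|$ for all $l$.

By Lemma 2 and a union bound, the probability that some net point violates (5) and satisfies (16) is at most $|\mathcal N|\exp(-ne^{-Ks^4}/4)\le0.1$. Finally, $Ks^4\le C(1+\epsilon^2K)/\tau^2$, which gives the stated cost. ∎

## Appendix V
## Proof of Corollary 1

For $D\le cK^{1/24}$, we have $160D^6\le K^{1/4}$ and $2D/\sqrt K\le K^{-1/4}$. Theorem 2 gives $T_{\rm cvx}\le K^Ce^{\pi D^2/4}$. Theorem 1 gives

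$$\tfrac23\le12K(T_{\rm cvx}+1)e^{-\pi D^2/4}.$$

The lower bound on $T_{\rm any}$ follows from Theorem 3 with $x=K^{-1/4}$, since $2Ke^{-\sqrt K/2}\le1/3$ for large $K$.

For the upper bound, apply Theorem 4 with $\tau=0.01$ and return a uniformly chosen column of $\mathbf U$. When (5) holds, that column has $\theta^2\ge0.9$ with probability at least $0.9$. The overall success probability is therefore at least $0.81$.

Both classes of estimates grow with their parameter. The lower bounds thus persist for larger $D$ and $\epsilon$, which gives the two equivalences. ∎
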